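# A $2-\Omega(1/\sqrt{\log n\log\log n})$ approximation algorithm for the minimum maximal matching problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every maximal matching of a graph is at most twice as large as a smallest one. For general graphs with $n$ vertices, the best previous approximation bound we know of is $2-\Omega(\log n/n)$. We give a randomized polynomial time algorithm with bound $2-\Omega(1/\sqrt{\log n\log\log n})$. The same bound holds for minimum cardinality edge dominating set in all graphs, and for minimum weight edge dominating set in bipartite graphs. The algorithm rounds a semidefinite program by means of a maximal generalized matching. We also show that such a bound for weighted edge dominating set in all graphs would allow 3-colorable graphs to be colored with polylogarithmically many colors.

*Keywords:* Approximation algorithms; Maximal matching; Edge dominating set

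## 1. Introduction

We give an approximation algorithm for the minimum maximal matching problem whose bound is below two by an inverse polylogarithmic amount. Earlier algorithms for general graphs save only an inverse polynomial amount.

A *minimum maximal matching* is a maximal matching with as few edges as possible. An *edge dominating set* is a set of edges whose endpoints form a vertex cover. Yannakakis and Gavril [16] showed that the two minimization problems are NP-hard and have the same optimal value. We write $f^*$ for the optimal value, and $\hat f$ for the value of the solution found by an algorithm.

Gavril's method for vertex cover, which is to take any maximal matching $M$, also applies here. An optimal solution has at most $2f^*$ endpoints, and they meet each of the disjoint edges of $M$, so $|M|\le 2f^*$.

For vertex cover much more is known. Gonzalez [9] extended Gavril's method to vertex weights through *maximal generalized matchings*, a variant of the procedure in [3]. He also observed that deleting redundant vertices makes the ratio strictly less than two. Slower algorithms achieve $2-\Omega(\log\log n/\log n)$ [4,14] and $2-\Omega(1/\sqrt{\log n})$ [12].

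These improvements do not transfer to our problem, because a smaller cover need not be touched by fewer edges. For example, one side of a balanced complete bipartite graph requires as many edges as the whole graph. The best bound we know of for minimum maximal matching is $2-c\log n/n$, for any constant $c$, due to Gotthilf, Lewenstein and Rainshmidt [10]. No constant below two is achievable if the Unique Games Conjecture holds and $\mathrm P\ne\mathrm{NP}$ [7].

In the weighted version of edge dominating set, each edge has a positive weight and the total weight is to be minimized. Carr et al. [5] obtained the bound $2.1$, and the bound two for bipartite graphs. Fujito and Nagamochi [8] and Parekh [15] obtained the bound two for all graphs.

Our algorithm is randomized and has the bound $2-\Omega(1/\sqrt{\log n\log\log n})$, provided that all weights are one or that the graph is bipartite. It combines the threshold rounding of [5] with the procedure of [9]. As in Karakostas' algorithm [12], a large independent set is found by the method of Arora, Rao and Vazirani [1].

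The main new step shows that deleting this independent set saves edges. If it does not, matching duality gives a certificate for each random choice. We average these certificates into a Euclidean embedding of the graph, and show that the embedding contradicts a constraint of our relaxation.

## 2. Approximation algorithm for minimum maximal matching

The algorithm solves a relaxation, extracts three vertex covers from it, and covers each of them optimally by edges. We treat together the *unit case*, where all weights are one, and the *bipartite case*.

Let $G=(V,E)$ have $n\ge3$ vertices, at least one edge, and positive edge weights $w_e$. Isolated vertices are ignored. Let $\mu_u$ be the least weight of an edge incident upon $u$. For any function $a$ we write $a(X)=\sum_{i\in X}a_i$. We also write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$.

For $S\subseteq V$, let $c(S)$ be the least weight of a set of edges that touches every vertex of $S$. Such a set is obtained from a maximum weight matching of $G[S]$ under the weights $\mu_u+\mu_v-w_{uv}$, by adding a lightest edge at each unmatched vertex of $S$. It is an edge dominating set whenever $S$ is a vertex cover. The function $c$ is monotone and subadditive.

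A *generalized matching* [9] assigns nonnegative values to the edges so that the *load* of each vertex $u$, which is the sum of the values at $u$, is at most $\mu_u$. A vertex is *saturated* if equality holds. Raising each value in turn as far as possible gives a *maximal* generalized matching, whose unsaturated vertices form an independent set.

*The relaxation.* An *element* is either an edge or a *loop* $\{u\}$ of weight $w_{\{u\}}=\mu_u$. Sums over $e$ range over all elements unless stated otherwise. There is a variable $x_e\ge0$ for each element, a unit vector $b_u$ for each vertex, and a variable $x_e^k\in[0,x_e]$ for each edge $e$ and vertex $k$. Put $z_u=\sum_{e\ni u}x_e$. We minimize $\Lambda=\sum_e w_ex_e$ subject to $z_u\le1$ and

$$\|b_u+b_v\|^2\le4(z_u+z_v-1)\qquad(uv\in E),\tag{1}$$

$$\|a-a''\|^2\le\|a-a'\|^2+\|a'-a''\|^2\qquad(a,a',a''\in\{\pm b_u:u\in V\}),\tag{2}$$

$$\sum_{e\in E,\,e\ni u}x_e^k\le\frac{\|b_u+b_k\|^2}{4},\qquad\sum_{e\in E,\,e\ni u}(x_e-x_e^k)\le\frac{\|b_u-b_k\|^2}{4}\qquad(u,k\in V).\tag{3}$$

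This is a semidefinite program of polynomial size. As is customary, we disregard the arbitrarily small numerical errors made in solving it and in sampling Gaussian variables.

The optimum satisfies $\Lambda\le f^*$. To see this, let $F$ be an optimal edge dominating set, $C$ its set of endpoints, and $M$ a maximal matching within $F$. Set $x_e=1$ on $M$ and on the loops at the vertices of $C$ missed by $M$, and set $x_e=0$ elsewhere. The missed vertices lie on distinct edges of $F\setminus M$, so the cost is at most $f^*$. Take $b_k=1$ and $x^k_e=x_e$ for $k\in C$, and take $b_k=-1$ and $x^k_e=0$ for $k\notin C$. All constraints then hold.

Fix an optimal solution and put $t_u=z_u-\frac12$. By (1), $t_u+t_v\ge0$ on every edge. Now sum (1) around an odd cycle $Q$, and apply (2) with alternating signs to go from some $b_u$ to $-b_u$. This gives

$$z(Q)\ge(|Q|+1)/2.\tag{4}$$

*The algorithm.* We use the parameters

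$$\eta=10^{-6},\qquad\sigma=\eta^2,\qquad\varepsilon=\frac{\sigma^4}{256\sqrt{\ln2n}},\qquad\lambda=\frac{\gamma}{\sqrt{\ln n\,\ln\ln n}},\qquad\delta=\eta\lambda.$$

Here $\gamma>0$ is a sufficiently small absolute constant. In particular, $\lambda\le\varepsilon/3$. Define

$$S_0=\{u:z_u\ge\tfrac14\},\qquad S_1=\{u:z_u\ge\tfrac12\},\qquad H=\{u:|t_u|\le\varepsilon\}.$$

Since $\sum_u\mu_uz_u\le2\Lambda$, we have $\mu(H)\le8\Lambda$.

We need the Gallai–Edmonds theorem [13] in the following form. For every $S\subseteq V$ one can find in polynomial time a set $T\subseteq S$ with two properties. First, each component $K$ of $G[S\setminus T]$ has a perfect matching or is *factor-critical*, meaning that $K-u$ has a perfect matching for every $u\in K$. Second, a maximum matching of $G[S]$ has $|T|+\sum_K\lfloor|K|/2\rfloor$ edges. We call these components the *pieces* of $S$. An *odd piece* is a piece of odd size at least three.

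**procedure** EDS

1. Solve the relaxation, and construct $S_0$, $S_1$ and $H$;
2. Set $S_2=S_0$. In the unit case, for each odd piece of $S_0$ that has a vertex with $z_u\le\frac34$, delete one such vertex from $S_2$;
3. Draw a standard Gaussian vector $g$, and let $P=\{u\in H:\langle g,b_u\rangle\ge\sigma\}$;
4. Find a maximal generalized matching of $G[P]$, using the vertex weights $\mu$ and a fixed order of the edges. Let $I\subseteq P$ be its unsaturated vertices, and set $S_3=S_0\setminus I$;
5. Output a set of edges attaining the least of $c(S_1)$, $c(S_2)$ and $c(S_3)$;

**end of procedure**;

The sets $S_0$ and $S_1$ are vertex covers by (1). Each of $S_2$ and $S_3$ is obtained from $S_0$ by deleting an independent set of vertices with $z_u\le\frac34$, and all neighbors of such vertices lie in $S_0$. So these are vertex covers too, and the output is an edge dominating set.

*Prices.* We claim that for every $S\subseteq V$ there are nonnegative numbers $p_u$ and $\beta_u$, zero outside $S$, with the following properties. Every *slack* $s_e=w_e-\sum_{u\in e}p_u$ is nonnegative, $2p_u-\mu_u\le\beta_u\le\mu_u$, and

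$$\sum_ex_es_e+\sum_u\beta_ut_u\le\Lambda-\tfrac12c(S).\tag{5}$$

We call them the *prices* of $S$. The slack of a loop shows that $p_u\le\mu_u$. Note that any choice of $p$ satisfies $\Lambda=\sum_ex_es_e+\sum_up_uz_u$.

In the bipartite case the linear program for $c(S)$ is totally unimodular. An optimal dual solution $p$ therefore has nonnegative slacks and $p(S)=c(S)$. With $\beta=p$ we get equality in (5).

In the unit case $c(S)=\sum_K\lceil|K|/2\rceil$, summed over the pieces of $S$. Put $p_u=\beta_u=1$ on pieces of size one. Put $p_u=\frac12$ and $\beta_u=0$ on the other pieces, and put both equal to zero elsewhere. Then

$$\Lambda-\tfrac12c(S)=\sum_ex_es_e+\sum_u\beta_ut_u+\tfrac12\sum_{|K|\ge2}\bigl(z(K)-\lceil|K|/2\rceil\bigr).\tag{6}$$

Each term of the last sum is nonnegative. For a piece with a perfect matching this follows from (1). For an odd piece, take an edge $uv$ of $K$ and perfect matchings of $K-u$ and $K-v$. Their alternating path from $u$ to $v$ forms an odd cycle with $uv$, and the rest of $K$ has a perfect matching. So (1) and (4) apply, and the claim follows.

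Given the prices of $S$, define the *waste* of an element as $\varphi_e=s_e+\sum_{u\in e}\beta_ut_u^+$. From (5) and $z_u\le1$ we obtain

$$\sum_ex_e\varphi_e\le\Lambda-\tfrac12c(S)+\sum_{u\in S}\mu_ut_u^-.\tag{7}$$

If $p_u=0$, then the loop $e$ at $u$ has $\varphi_e\ge w_e$. Moreover, since $t_v^+\le\frac12$, every edge $e=uv$ then has

$$\varphi_e\ge2t_v^+(w_e-p_v)+t_v^+(2p_v-\mu_v)\ge t_v^+w_e.\tag{8}$$

We will show that $\mathbb E\hat f\le(2-\delta)\Lambda$. Suppose, for a contradiction, that this fails. Then

$$c(S_1),\quad c(S_2),\quad\mathbb E\,c(S_3)\quad\text{are all at least }(2-\delta)\Lambda.\tag{9}$$

By monotonicity the same is true of $c(S_0)$.

*The first cover.* For the prices of $S_1$, inequality (7) gives $\sum_ex_e\varphi_e\le\delta\Lambda/2$. A vertex with $t_u<0$ has $p_u=0$, and each of its neighbors has $t_v\ge t_u^-$. By (8), every element containing $u$ has waste at least $\mu_ut_u^-$. No element contains two such vertices, so $\sum_u\mu_uz_ut_u^-\le\delta\Lambda/2$. Therefore

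$$\sum_{u\in S_0}\mu_ut_u^-\le2\delta\Lambda.\tag{10}$$

*The second cover.* We next establish that the prices of $S_0$ satisfy

$$\sum_ex_es_e+\sum_up_u|t_u|\le12\delta\Lambda.\tag{11}$$

Let $q$ be the number of odd pieces of $S_0$ in the unit case, and let $q=0$ in the bipartite case. We first bound $q$ in the unit case. By (6), (9) and (10),

$$\sum_ex_es_e+\tfrac12\sum_{|K|\ge2}\bigl(z(K)-\lceil|K|/2\rceil\bigr)\le\tfrac52\delta\Lambda.\tag{12}$$

An odd piece in which all $z_u>\frac34$ has $z(K)-\lceil|K|/2\rceil>\frac14$. So there are at most $20\delta\Lambda$ such pieces. Let $\mathcal K$ be the family of the remaining odd pieces, each of which loses a vertex in step 2.

An element with exactly one vertex in a piece $K\in\mathcal K$ meets no other piece and has slack $\frac12$. By (12), these elements have total $x$-value at most $5\delta\Lambda$. Writing $E(K)$ for the edges inside $K$, we obtain

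$$2\sum_{K\in\mathcal K}x(E(K))\ge\sum_{K\in\mathcal K}z(K)-5\delta\Lambda\ge\sum_{K\in\mathcal K}\frac{|K|+1}{2}-5\delta\Lambda.$$

Let $R$ be $S_0$ with the pieces in $\mathcal K$ removed. Under the prices of $R$, each edge inside such a piece has waste one. Thus (7) and (10) give $c(R)\le(2+4\delta)\Lambda-2\sum_{K\in\mathcal K}x(E(K))$. The pieces in $\mathcal K$ are factor-critical, so

$$c(S_2)\le c(R)+\sum_{K\in\mathcal K}\frac{|K|-1}{2}\le(2+9\delta)\Lambda-|\mathcal K|.$$

Now (9) implies $|\mathcal K|\le10\delta\Lambda$, and hence $q\le30\delta\Lambda$.

In both cases the prices of $S_0$ satisfy $c(S_0)=p(S_0)+q/2$. Consequently

$$\sum_ex_es_e+\sum_up_ut_u=\Lambda-\tfrac12c(S_0)+\tfrac14q\le8\delta\Lambda.$$

Adding $2\sum_up_ut_u^-$, which is at most $4\delta\Lambda$ by (10), proves (11).

*The size of $I$.* For $u\in H$, let $L_u$ be the load of $u$ in step 4, with $L_u=0$ when $u\notin P$. Put $\Pi=\sum_u\mathbb EL_u$. We claim that $\Pi\le\sigma\mu(H)/2$. This is a weighted form of the structure theorem of [1], and our proof follows the exposition in [2].

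For $u\in H$ and an integer $j\ge0$, let $a$ range over $\{\pm b_v:v\in V\}$ and define

$$Z_j(u)=\max_{\|a-b_u\|^2\le8\varepsilon j}\langle g,a-b_u\rangle,\qquad Z'_j(u)=\max_{\|a+b_u\|^2\le8\varepsilon j}\langle g,a+b_u\rangle.$$

By symmetry these have the same mean $m_j(u)$, and $m_0(u)=0$. Let $J=\lfloor2\sqrt{\ln2n}\rfloor$. For $j\le J$, each variable is a maximum of at most $2n$ linear functions of $g$ of norm at most $\sqrt{8\varepsilon J}\le\sigma^2/4$. Its mean is therefore at most $(\sigma^2/4)\sqrt{2\ln2n}$. By the Gaussian Poincaré inequality, its standard deviation is at most $\sigma^2/4$.

An edge $uv$ of $G[P]$ has $\|b_u+b_v\|^2\le8\varepsilon$ and $\langle g,b_u+b_v\rangle\ge2\sigma$. So (2) gives $Z'_{j+1}(u)\ge Z_j(v)+2\sigma$. Multiply this by the value of $uv$ in the generalized matching, and sum over both orientations of all edges. The result is

$$\sum_uL_uZ'_{j+1}(u)\ge\sum_uL_uZ_j(u)+2\sigma\sum_uL_u.$$

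Take expectations, with $j<J$. Since $0\le L_u\le\mu_u$, replacing $Z_j(u)$ or $Z'_{j+1}(u)$ by its mean changes the corresponding term by at most $\mu_u\sigma^2/4$. Hence $A_j=\sum_um_j(u)\,\mathbb EL_u$ satisfies

$$A_{j+1}\ge A_j+2\sigma\Pi-\sigma^2\mu(H)/2.$$

If $\Pi>\sigma\mu(H)/2$, then $J\sigma\Pi\le A_J\le\Pi(\sigma^2/4)\sqrt{2\ln2n}$. This is impossible because $J\ge\sqrt{\ln2n}$, and the claim is proved.

For $u\in H$, let $r_u=\frac12-\Pr[u\in I]$. This is the probability that $\langle g,b_u\rangle\ge0$ and $u\notin I$. In that event, either $0\le\langle g,b_u\rangle<\sigma$, which has probability at most $\sigma/2$, or $u$ is saturated. Thus

$$\sum_{u\in H}\mu_ur_u\le\sigma\mu(H)\le8\eta^2\Lambda.\tag{13}$$

*Typical edges.* Call $w_ex_e$ the *mass* of $e$, so that the total mass is $\Lambda$. A vertex $u\in e$ is a *principal end* of $e$ if $u\in H$ and $\mu_u\ge w_e/4$. We discard three kinds of elements.

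(a) *Elements with no principal end.* Under the prices of $S_0$, the vertices of $e\cap H$ have total price at most $w_e/2$. So $s_e+\sum_{u\in e}p_u|t_u|\ge\varepsilon w_e/2$. By (11), the mass of these elements is at most $24\delta\Lambda/\varepsilon\le8\eta\Lambda$.

(b) *Elements with a principal end $u$ such that $r_u>\eta$.* By (13), such vertices have total $\mu$-weight at most $8\eta\Lambda$. The mass of these elements is therefore at most $32\eta\Lambda$.

(c) *Elements with $\mathbb E\varphi_e>\lambda w_e$ under the prices of $S_3$.* Here we fix one choice of prices for each possible set $S_3$. By (7), (9) and (10), $\sum_ex_e\mathbb E\varphi_e\le\frac52\delta\Lambda$. So the mass of these elements is at most $3\eta\Lambda$.

The remaining elements are *typical*, and their mass exceeds $\Lambda/2$. From now on $p$, $s$ and $\varphi$ refer to the random prices of $S_3$.

Every typical element is an edge with two principal ends. Indeed, let $u$ be a principal end of a typical element $e$. With probability at least $\frac12-\eta$ we have $u\in I$, and then $p_u=0$. Suppose there is no second principal end. Then $e$ is a loop, or $e=uv$ with $\mu_v<w_e/4$, or $e=uv$ with $v\notin H$. In the last case $t_v>\varepsilon$, because $t_v\ge-t_u\ge-\varepsilon$. In all three cases $p_u=0$ implies $\varphi_e\ge\varepsilon w_e$, where the last case uses (8). Hence $\mathbb E\varphi_e>\varepsilon w_e/3\ge\lambda w_e$, and $e$ would have been discarded in (c).

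*Averaging the prices.* Define the vectors

$$y_u=-\mathbb E[p_u\,g].$$

Let $e=uv$ be typical. We show that $y_u$ has nearly the direction of $b_u$, and that $y_u$ and $y_v$ are very nearly opposite.

Let $h=p_u/w_e\in[0,1]$, and let $\chi$ be the indicator of $\langle g,b_u\rangle<0$. Since $h=0$ when $u\in I$, we have $\mathbb E[h(1-\chi)]\le\eta$. Likewise $\mathbb Ep_v/w_e\le\frac12+\eta$. As $p_u+p_v=w_e-s_e$ and $\mathbb Es_e\le\lambda w_e$, it follows that $\mathbb Eh\ge\frac12-\eta-\lambda$. Therefore

$$\mathbb E(h-\chi)^2\le\mathbb E|h-\chi|=\mathbb E[\chi-h]+2\,\mathbb E[h(1-\chi)]\le4\eta.$$

We have $-\mathbb E[\chi g]=b_u/\sqrt{2\pi}$, and the coordinates of $g$ are orthonormal random variables. Bessel's inequality gives

$$\bigl\|y_u/w_e-b_u/\sqrt{2\pi}\bigr\|\le2\sqrt\eta.$$

In particular $\|y_u\|\ge w_e/3$. Write $\bar a=a/\|a\|$, and recall that $\|\bar a-\bar a'\|\le2\|a-a'\|/\|a\|$ for nonzero vectors. We conclude that

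$$\|\bar y_u-b_u\|\le4\sqrt{2\pi\eta}<0.011,\tag{14}$$

and the same holds for $v$.

Next, $y_u+y_v=\mathbb E[s_eg]$. Put $\tau=\sqrt{2\ln(1/\lambda)}$, and let $\xi$ be the projection of $g$ on any unit vector. Since $0\le s_e\le w_e$,

$$\mathbb E[s_e\xi]\le\tau\,\mathbb Es_e+w_e\,\mathbb E(\xi-\tau)^+\le w_e\bigl(\tau\lambda+e^{-\tau^2/2}\bigr)=w_e\lambda(\tau+1).$$

Thus $\|y_u+y_v\|\le w_e\lambda(\tau+1)$, and

$$\|\bar y_u+\bar y_v\|\le6\lambda(\tau+1).\tag{15}$$

*The contradiction.* Any $2n$ points of a Euclidean space have a random partition into parts of diameter at most $0.02$ that separates any two points $a,a'$ with probability $O(\sqrt{\log n}\,\|a-a'\|)$. We recall the construction of Charikar et al. [6].

By [11], the points can be mapped to dimension $d=O(\log n)$ so that each distance is multiplied by a factor between one and two. Draw centers independently and uniformly from a large box, and assign each point to the first center within distance $0.01$. The probability of separating two points is the volume of the symmetric difference of their balls divided by the volume of the union. This is $O(\sqrt d\,\|a-a'\|)$, because the volumes of the unit balls in dimensions $d-1$ and $d$ have ratio $O(\sqrt d)$.

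Apply this partition to the points $\pm\bar y_u$, where $u$ ranges over the ends of typical edges. Orient each typical edge arbitrarily. Say that $(u,v)$ is *kept* if $\bar y_u$ and $-\bar y_v$ lie in the same part. By (15), an edge fails to be kept with probability

$$O\bigl(\lambda\sqrt{\log(1/\lambda)\log n}\bigr).$$

This is at most $\frac12$ for all $n\ge3$ when $\gamma$ is small enough. So we may fix a partition whose kept edges have mass at least $\Lambda/4$.

In every part that contains a point of the form $\bar y_k$, choose one such vertex $k$ as its representative. Let $e=(u,v)$ be kept, and let $k$ represent its part. By (14), both $\|b_u-b_k\|$ and $\|b_v+b_k\|$ are at most $0.042<1/20$. Both ends of $e$ are principal, so

$$w_ex_e\le4\mu_u(x_e-x_e^k)+4\mu_vx_e^k.$$

All kept edges leaving $u$ have the same representative. By (3), their first terms add up to at most $\mu_u/400$. In the same way, the second terms of the kept edges entering $v$ add up to at most $\mu_v/400$. The kept mass is therefore at most $\mu(H)/200\le\Lambda/25$. This contradiction shows that $\mathbb E\hat f\le(2-\delta)\Lambda$.

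**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Let $G$ have $n\ge3$ vertices and positive edge weights, and suppose that all weights are one or that $G$ is bipartite. Then procedure EDS takes polynomial time and generates an edge dominating set with*

$$\mathbb E\hat f\le\left(2-\frac{c_0}{\sqrt{\ln n\,\ln\ln n}}\right)f^*.$$

*The same bound is achieved for the minimum maximal matching problem in every graph with $n\ge3$ vertices.*

**Proof.** The first statement was established above, with $c_0=\eta\gamma$, since $\Lambda\le f^*$.

For the second, use unit weights and let $S$ be the cover chosen in step 5. Take a maximum matching $M$ of $G[S]$ and extend it to a maximal matching of $G$. Every added edge contains a vertex of $S$ missed by $M$. So the result has at most $|M|+(|S|-2|M|)=c(S)$ edges. □

By Markov's inequality, one run has $\hat f\le(2-\delta/2)f^*$ with probability at least $\delta/4$. The best of $\lceil4n/\delta\rceil$ runs therefore meets this bound with probability at least $1-e^{-n}$.

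One may ask whether the restriction on weighted graphs can be removed. There is an obstacle. Let $G$ be a 3-colorable graph with $n$ vertices. Replace each vertex $u$ by a triangle $u_1u_2u_3$ whose edges have weight one. Replace each edge $uv$ by the three edges $u_iv_i$, each of weight $2n$. A 3-coloring of $G$ gives an edge dominating set of weight $n$: when $u$ has color $i$, take the triangle edge that avoids $u_i$.

Now consider any solution of weight at most $(2-\alpha)n$, where $\alpha>0$. It uses only triangle edges, and at least one from each triangle. Hence at least $\alpha n$ triangles contribute exactly one edge, and each of these leaves a vertex $u_i$ untouched. The untouched vertices are independent, so giving $u$ the color $i$ properly colors at least $\alpha n$ vertices of $G$.

**Theorem 2.** *Suppose that minimum weight edge dominating set has a polynomial time algorithm with bound $2-\alpha(N)$ on all graphs with $N$ vertices, where $\alpha$ is positive and nonincreasing. Then every 3-colorable graph with $n$ vertices can be colored in polynomial time with $O(\log n/\alpha(3n))$ colors.*

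**Proof.** Apply the construction repeatedly to the uncolored vertices, with three new colors each time. Each round colors at least an $\alpha(3n)$ fraction of them. □

The same reduction applies to randomized algorithms that succeed with high probability.

## 3. Discussion

We have shown that the factor of two for minimum maximal matching can be reduced by $\Omega(1/\sqrt{\log n\log\log n})$, and that the same holds for weighted edge dominating set in bipartite graphs. An extension to all weighted graphs would, by Theorem 2, color 3-colorable graphs with polylogarithmically many colors. The polynomial time algorithms we know of use a power of $n$.

Our saving is within a factor $O(\sqrt{\log\log n})$ of the one in [12] for vertex cover. This factor enters only through (15), and we do not know whether it can be removed. We have made no attempt to optimize the constants. Unlike the procedure of [9], ours solves a convex program, and a combinatorial algorithm with a comparable bound remains to be found.
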